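# Lower bounds for threshold estimation in regression settings with a cyclical baseline of unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mallik, Banerjee and Sen (2013) estimate the point at which a regression function leaves a constant baseline, at rate $n^{-1/(2k+1)}$ for a cusp of order $k$. They leave aside the cyclical component that their temperature data call for. We determine how far their rate extends when the baseline is a sum of $r$ cycles of unknown shapes and periods. We take Gaussian errors and a trend lying between two multiples of a cusp of known order. Let $N$ be the number of times the longest admissible period fits into the stretch known to precede the threshold. For a fixed period bound with $N<2r$, the threshold is not identifiable. For $N\ge 2r$ the minimax rate is $\{(1+N^{-1}\log n)/n\}^{1/(2k+1)}$, so the original rate survives exactly when $N$ is at least of order $\log n$. For one cycle, with a fixed period bound smaller than half the known stretch, we find the exact minimax constant. Its proof rests on a sharp result about forecasting a noisy periodic sequence whose period cannot be estimated.

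**AMS 2000 subject classifications:** Primary 62G20, 62C20; secondary 62G08, 62M10.

**Keywords and phrases:** Change-point, exact minimax constant, Fine–Wilf theorem, periodic baseline, unknown period.

## 1. Introduction

Suppose that responses are generated as $Y=g(x)+\mu(x)+\epsilon$, where the trend $\mu$ vanishes up to a threshold $d_0$ and then grows like $(x-d_0)^k$. When the baseline $g$ is constant, $d_0$ can be estimated by fitting a stump to local $p$-values (Mallik et al., 2011). Mallik, Banerjee and Sen (2013), henceforth MBS, showed that this estimator converges at rate $n^{-1/(2k+1)}$, studied its limit law, and used it to date the onset of global warming.

In their Section 7, MBS point out that a fuller analysis would include the 65–70 year oscillation of Schlesinger and Ramankutty (1994). We ask how much of their rate can be kept once such a component is admitted.

A cycle of known period can be removed by differencing. Unknown periods can be estimated when the cycle is a fixed nonconstant function; see Hall, Reimann and Rice (2000), Sun, Hart and Genton (2012) and, in the presence of a trend, Vogt and Linton (2014). This suggests estimating the period first and then proceeding as before. Two obstacles prevent that plan from working uniformly. Cycles with different periods can coincide for almost two full turns (Fine and Wilf, 1965). Moreover, a cycle that is too faint to reveal its period can still be strong enough to move the threshold.

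The literature on gradual changes, such as Vogt and Dette (2015), Bastian and Dette (2025) and Hušková, Neumeyer and Selk (2026), measures departures from a constant level. Work on change-points in derivatives, such as Goldenshluger, Tsybakov and Zeevi (2006), admits a varying background that is smoother than the cusp. We are not aware of earlier minimax results for a threshold over cycles of unknown period.

We quantify both obstacles for Gaussian errors. With $r$ cycles, the stretch known to precede $d_0$ must hold $2r$ periods of the longest admissible length (Theorem 1). If it holds $N\ge 2r$ of them, the sample size is effectively divided by $1+N^{-1}\log n$, up to constants (Theorem 2). For one cycle and a fixed period bound below half that stretch, the lower bound produced by a faint cycle is sharp, including its constant (Theorem 3). This holds even for $N=2$, just above the boundary of identifiability.

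Section 2 sets out the model. Section 3 contains the main results, and Section 4 treats known periods and periods that are not multiples of the design spacing. Section 5 lists open questions. The longer proofs are in the Appendix.

## 2. The model

We observe
$$Y_i=g(i/n)+\mu(i/n)+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

### 2.1. Basic assumptions

The integers $k,r\ge1$ and the numbers $0<c_1<c_2$, $0<\eta<\eta'<1$ and $\sigma>0$ are fixed and known. The period bound $P\ge 1/n$ is known and may depend on $n$.

1. The trend belongs to the class $\mathcal M$ of continuous functions such that, for some $d_0\in[\eta,\eta']$,
$$c_1(x-d_0)_+^k\le\mu(x)\le c_2(x-d_0)_+^k,\qquad 0\le x\le1. \tag{2.2}$$
2. The baseline belongs to the class $\mathcal G$ of sums of $r$ functions, each having a period $p/n\le P$ with $p$ a positive integer. The periods may differ, and the shapes are arbitrary.
3. Unless stated otherwise, the errors are i.i.d. $N(0,\sigma^2)$.

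Every regression function allowed by MBS satisfies (2.2) for some $c_1,c_2$ once its baseline value is subtracted. Constant baselines belong to $\mathcal G$.

Put
$$N=\lfloor\eta/P\rfloor,\qquad \bar p=\lfloor nP\rfloor,\qquad \mathcal P=\{q\in\mathbb Z:\bar p/2<q\le\bar p\}.$$
Every positive integer up to $\bar p$ has a multiple in $\mathcal P$, so all periods, counted in observations, may be taken in $\mathcal P$. We study
$$\mathcal R_n(t)=\inf_{\hat d}\ \sup_{g\in\mathcal G,\ \mu\in\mathcal M}\Pr\big(|\hat d-d_0|\ge t\big),$$
where the infimum runs over all estimators, possibly randomized.

**Comparison with existing approaches.** The class $\mathcal G$ is a union of polynomially many linear spaces. Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over unions of convex sets by combining one estimator for each pair of sets. The min–max rule in Section 3.2 follows that principle, with pairwise estimators built from differencing operators. Those general results do not give sharp constants, and Theorem 3 needs a different construction.

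We also use three standard devices: a filter chosen by optimal recovery (Donoho, 1994), randomized splitting of a Gaussian observation (Nemirovski, 2000), and averaging of independent likelihood ratios (as in Dümbgen and Spokoiny, 2001).

## 3. Main results

All the lower bounds start from one pair of trends. Let
$$\psi(u)=\{c_1u_+^k-c_2(u-1)_+^k\}_+,\qquad \kappa^2=\int\psi^2 .$$
The function $\psi$ is Lipschitz and is supported on $[0,L]$, where $L=\{1-(c_1/c_2)^{1/k}\}^{-1}$. For $h,\zeta>0$ define
$$\mu_0(x)=c_1(x-\eta)_+^k,\qquad \varphi(x)=h^k\psi\Big(\frac{x-\eta}h\Big),\qquad \mu_1=\mu_0-\varphi,$$
$$\chi(x)=\tfrac12(c_2-c_1)(x-\eta-\zeta/2)_+^k .$$
Since $\mu_1(x)=\min\{\mu_0(x),c_2(x-\eta-h)_+^k\}$, the function $\mu_j$ satisfies (2.2) with $d_0=\eta+jh$. The term $\chi$ leaves room for perturbations further to the right.

**Lemma 1.** *For every $B$ there is $c>0$ with the following property. Let $h\le\min(c\zeta,\eta'-\eta)$, and let $e$ be continuous, vanish on $[0,\eta+\zeta]$ and satisfy $|e|\le Bh^k$. Then $\mu_j+\chi+e$ belongs to $\mathcal M$ and has threshold $\eta+jh$, for $j=0,1$.*

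*Proof.* On $[0,\eta+\zeta/2]$ the function equals $\mu_j$. Let $x>\eta+\zeta/2$, so that $h\le2c(x-\eta)$. For small $c$ we have $\chi(x)+e(x)\ge0$, which gives the lower bound in (2.2). Also, for small $c$,
$$(\mu_j+\chi+e)(x)\le\Big\{\frac{c_1+c_2}2+B(2c)^k\Big\}(x-\eta)^k\le c_2(1-2c)^k(x-\eta)^k\le c_2(x-\eta-h)^k.\qquad\square$$

### 3.1. Identifiability

**Theorem 1.** *Let $P$ be fixed with $N<2r$. There is $h>0$ such that, for all large $n$, two pairs $(g,\mu)\in\mathcal G\times\mathcal M$ give the same function $g+\mu$ on $[0,1]$ and have thresholds $h$ apart. Hence $\mathcal R_n(h/2)\ge1/2$ for large $n$.*

The dimension count in the proof is the usual one behind extremal examples of Fine–Wilf type. See also Tenneti and Vaidyanathan (2018) on noiseless sums of periodic sequences.

*Proof.* The integers $q_j=1+(M+j)(2r)!$, $1\le j\le2r$, are pairwise coprime. Write $D=\sum_jq_j-2r$. Since $\eta/P<2r$, we can fix $M$ so large that $D/q_{2r}>\eta/P$.

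Sums of $q_j$-periodic sequences form a shift-invariant space of dimension $D+1$, this being the number of distinct roots of unity involved. Some nonzero member therefore vanishes at $D$ consecutive integers. After shifting and scaling it, we obtain a bounded member $v$ with $v_s=0$ for $-D\le s<0$ and $v_0=1$.

Let $u=\lfloor nP/q_{2r}\rfloor$ and $\zeta=P/(2q_{2r})$. For large $n$ we have $u/n\ge\zeta$ and $Du/n>\eta$. Take $h<\zeta/L$ and put
$$F(x)=\sum_{s\in\mathbb Z}v_s\varphi(x-su/n).$$
This is a sum of $2r$ functions with periods $q_ju/n\le P$. Thus $F=g_1-g_0$ with $g_0,g_1\in\mathcal G$.

On $[0,1]$ the terms with $s<0$ vanish, so $F=\varphi+e$ there, where $e$ collects the terms with $s\ge1$. Consequently
$$g_0+(\mu_0+\chi)=g_1+(\mu_1+\chi-e).$$
For a small fixed $h$, Lemma 1 shows that both trends belong to $\mathcal M$. □

The periods in this example are as close to $P$ as we please when $M$ is large. For a cycle of unrestricted shape, knowing that the period lies between 65 and 70 years therefore does not reduce the required baseline below 140 years. The temperature record in MBS begins 62 years before their estimated threshold.

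### 3.2. Rate of convergence

For $N\ge2r$, let
$$\lambda_n=\Big(1+\frac{\log n}N\Big)^{1/2},\qquad \delta_n=\Big(\frac{\lambda_n^2}{n}\Big)^{1/(2k+1)} .$$

**Theorem 2.** *Let $P=P_n$ be any sequence with $N\ge2r$.*

*(a) There is $c>0$ such that $\liminf_n\mathcal R_n(c\delta_n)\ge1/4$.*

*(b) There is an estimator $\tilde d_n$, not depending on $c_1$ or $c_2$, such that $\tilde d_n-d_0=O_p(\delta_n)$ uniformly over $\mathcal G\times\mathcal M$. For this it suffices that*
$$E\exp\Big(\sum u_i\epsilon_i\Big)\le\exp\Big(\frac{\sigma^2}2\sum u_i^2\Big)\quad\text{for all }u\in\mathbb R^n. \tag{3.1}$$

Condition (3.1) covers stationary Gaussian errors with a bounded spectral density. Part (a) is proved in Section A.1 and part (b) in Section A.2.

The estimator never selects a period. If $N>\log n$, first replace $P$ by $\eta/\lfloor\log n\rfloor$. This enlarges $\mathcal G$ and changes $\delta_n$ by a bounded factor. Put $m=\lceil n\delta_n\rceil$ and
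$$Z(i)=m^{-1/2}\sum_{l=1}^mY_{i+l}.$$
Let $T$ be the backshift operator, $N'=\lfloor N/(2r)\rfloor$ and $B_q=N'^{-1}\sum_{a=1}^{N'}T^{aq}$. For $\mathbf q,\mathbf q'\in\mathcal P^r$, define
$$D_{\mathbf q,\mathbf q'}=\prod_{j=1}^r(1-B_{q_j})(1-B_{q'_j}),\qquad R(i)=\min_{\mathbf q}\max_{\mathbf q'}D_{\mathbf q,\mathbf q'}Z(i). \tag{3.2}$$
The operator $D_{\mathbf q,\mathbf q'}$ annihilates the baseline as soon as either list of periods is correct. Its largest lag is at most $N\bar p\le\lfloor n\eta\rfloor$, so $R$ can be computed at the points $i_j=\lfloor n\eta\rfloor+jm\le n-m$, $j\ge0$.

Let $\hat\jmath$ be the first $j$ with $R(i_j)>\log n$, or the last index if there is none. Let $\tilde\jmath$ be the largest $j\le\hat\jmath$ with $R(i_j)\le(C_0+\sigma)\lambda_n$, or $0$ if there is none. The constant $C_0=C_0(r,\sigma)$ is specified in Section A.2. The estimator is $\tilde d_n=i_{\tilde\jmath}/n$.

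### 3.3. The exact constant

Define
$$\rho_n=\frac12\left\{\frac{8\sigma^2\log n}{(2k+1)\,\kappa^2\,N\,n}\right\}^{1/(2k+1)} . \tag{3.3}$$
For example, $\kappa^2=c_1^2c_2/\{3(c_2-c_1)\}$ when $k=1$.

**Theorem 3.** *Let $r=1$ and let $P<\eta/2$ be fixed. Then*
$$\liminf_{n\to\infty}\mathcal R_n(x\rho_n)\ge\tfrac12\quad\text{for }0<x<1,\qquad\lim_{n\to\infty}\mathcal R_n(x\rho_n)=0\quad\text{for }x>1 .$$

The constant depends on $\eta/P$ only through its integer part, so an additional incomplete cycle contributes nothing to first order.

The lower bound is proved in Section A.1. It hides $N$ copies of $\pm\varphi/2$ along an arithmetic progression of unknown step. The upper bound must show that no other cycle, however large or irregular, is more confusing. This is the content of the following forecasting result.

**Proposition 1.** *Fix $P<\eta/2$, and let $\gamma=\min\{P/4,(\eta-2P)/2\}$. Let $1\le m\le n^{1-c'}$ be an integer, with $c'>0$ fixed, and put*
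$$\ell=\sqrt{2\log(n/m)},\qquad\theta=\ell/\sqrt N .$$
*Let $\xi$ be a centered stationary Gaussian sequence with known covariance and unit variance. Assume that its covariance vanishes at lags $\ge m$, and that $E\{\xi(s)-\xi(s')\}^2\le C(s-s')^2/m^2$ for a fixed $C$. Suppose that we observe*
$$X(s)=G(s)+\xi(s),\qquad s\in\mathbb Z\cap[\gamma n,\eta n],$$
*where $G:\mathbb Z\to\mathbb R$ has an unknown period in $\mathcal P$. For each $\varepsilon_0>0$ there are $c>0$ and a randomized rule which, for large $n$, returns the sign of $G(0)$ with probability at least $1-n^{-c}$ whenever $|G(0)|\ge(1+\varepsilon_0)\theta$.*

The proof is in Section A.3. Candidate periods that forecast a large positive value compete with those that forecast a large negative one. While both groups are spread out, their forecasts can be checked against each other almost without noise, and one group loses a fixed proportion of its members. Eventually one group is confined to a few short intervals, where its members can be examined individually.

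*Proof of the upper bound in Theorem 3.* Rescale so that $\sigma=1$. Take $1<x'<x$, $h=2x'\rho_n$ and $m=\lceil Lnh\rceil$. Let $\varphi_l=h^k\psi(l/(nh))$ for $1\le l\le m$, and let $w_l=\varphi_l/\|\varphi\|$, where $\|\cdot\|$ is the Euclidean norm. Write
$$Z(i)=\sum_lw_lY_{i+l}=\Gamma(i)+U(i)+\xi(i),$$
where the three terms come from $g$, $\mu$ and the errors. The sequence $\Gamma$ is periodic. Since $\psi$ is Lipschitz, $\xi$ satisfies the conditions of Proposition 1.

We have $\ell^2\sim2\log n/(2k+1)$, so (3.3) gives
$$\|\varphi\|^2\sim nh^{2k+1}\kappa^2\sim4x'^{\,2k+1}\theta^2 .$$
Hence $\|\varphi\|/2\ge(1+2\varepsilon_0)\theta$ for some $\varepsilon_0>0$ and all large $n$.

Let $U^*=\sum_lw_lc_1(l/n)^k$. By (2.2), $U(i)\ge U^*$ if $d_0\le i/n$, and $U(i)\le U^*-\|\varphi\|$ if $d_0\ge i/n+h$. Put $y_i=Z(i)-U^*+\|\varphi\|/2$. On the event $|\xi(i)|\le\varepsilon_0\theta$,
$$\Gamma(i)-y_i\ \begin{cases}\le-(1+\varepsilon_0)\theta&\text{if }d_0\le i/n,\\ \ge(1+\varepsilon_0)\theta&\text{if }d_0\ge i/n+h.\end{cases} \tag{3.4}$$

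For $i\ge\lfloor n\eta\rfloor$, apply Proposition 1 to $X(s)=Z(i-s)-y_i$. If $|i/n-d_0|\le2\rho_n\log n$, the variables $Z(i-s)$ involved contain no trend and are independent of $y_i$. Conditioning on $y_i$, we see that in either case of (3.4) the rule returns the indicated sign, except with polynomially small probability.

Use the grid that starts at $\lfloor n\eta\rfloor$ and has spacing $\lceil n\rho_n/\log n\rceil$. Among its points with $|i/n-\tilde d_n|\le\rho_n\log n$, let $\hat\imath$ be the first at which the rule returns a negative sign (any point, if there is none). By Theorem 2(b), with probability tending to one these points lie within $2\rho_n\log n$ of $d_0$ and include the first grid point with $i/n\ge d_0$.

That deterministic neighborhood of $d_0$ contains $O(\log^2n)$ grid points. A union bound therefore gives $d_0-h<\hat\imath/n\le d_0+o(\rho_n)$ with probability tending to one, uniformly over the parameters. The estimator $\hat\imath/n+h/2$ then has error at most $(x'+o(1))\rho_n$. □

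**Remark 1.** In the setting of Theorem 3, for each $x>1$ there are confidence intervals of length $2x\rho_n$ whose coverage tends to one uniformly. Conversely, let $x<1$. The two mixtures in Section A.1 both approach, in total variation, a law with $g=0$. Under that law, any interval with uniform asymptotic coverage $1-\alpha$ has length at least $2x\rho_n$ with probability at least $1-2\alpha-o(1)$. The cost of allowing for a cycle is thus incurred even when none is present.

## 4. Variants

**Known periods.** Suppose that the periods $p_1,\dots,p_r\in\mathcal P$ are given and $N\ge r$. In the estimator of Section 3.2, take $R=\prod_j(1-T^{p_j})Z$, $\lambda_n=1$ and $C_0=0$, and replace $\sigma$ by $2^r\sigma$. The argument of Section A.2, applied to the differenced noise, gives the rate $n^{-1/(2k+1)}$. Both the doubled baseline and the logarithm are therefore due to ignorance of the periods.

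**Real periods.** Suppose that each cycle has a real period at most $P$ and is Lipschitz of order $\alpha\in(1/2,1]$ with a fixed constant. This is the regularity that MBS impose on the regression function. As before, we may assume $N\le\log n$ and take each period $P_0$ in $(P/2,P]$.

With $p=\lfloor nP_0\rfloor$, multiplying the argument of the cycle by $nP_0/p$ produces a function of period $p/n$. It differs from the original by $O(p^{-\alpha})$ on $[0,1]$. Since $np^{-2\alpha}\to0$, the two Gaussian laws merge in total variation, and the upper bounds for i.i.d. Gaussian errors carry over. The cycles in our lower bounds are uniformly bounded and uniformly Lipschitz, so those bounds carry over when the constant is large enough.

## 5. Conclusion

We close with three questions that the results leave open.

*Other constants.* Theorem 3 does not cover several cycles, a growing $N$, or the boundary case $\eta=2P$. In these cases we know only the rate.

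*Restricted cycles.* The lower bounds use cycles with features as sharp as the cusp itself. They say nothing about a sinusoid, or about one fixed cycle as $n\to\infty$. It would be useful to have confidence intervals that shorten when the data reveal the period.

*Implementation.* The rule in Proposition 1 shows that the lower bound cannot be raised, but it is not designed for samples of realistic size. We do not know whether a simple rule attains the same constant.

## Appendix A: Proofs

### A.1. Proof of the lower bounds in Theorems 2 and 3

First let $2\le N\le\log n$. Fix $x>0$ and $\vartheta\in[1/2,1)$. Take $h=2x\rho_n$, $\zeta=P/3$ and $m=\lceil Lnh\rceil$, and note that $h/\zeta\to0$. For each multiple $q$ of $m$ in $(\vartheta\bar p,\bar p]$, let
$$g_q=\frac12\sum_{a\in\mathbb Z}\varphi(\cdot-aq/n)=b_q+\frac\varphi2+e_q,$$
where $b_q$ and $e_q$ collect the terms with $a<0$ and $a>0$ respectively. By Lemma 1, for large $n$ the pairs
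$$(-g_q,\ \mu_0+\chi+e_q)\qquad\text{and}\qquad(g_q,\ \mu_1+\chi-e_q)$$
belong to $\mathcal G\times\mathcal M$ and have thresholds $\eta$ and $\eta+h$. Their regression functions are $f-b_q$ and $f+b_q$, where $f=(\mu_0+\mu_1)/2+\chi$ does not depend on $q$.

At most $N_*=\lfloor(n\eta+m)/(\vartheta\bar p)\rfloor$ terms of $b_q$ are nonzero on $[0,1]$. The functions $b_q$ and $b_{q'}$ overlap there only if $aq=a'q'$ for some $1\le a,a'\le N_*$. A greedy choice therefore keeps a proportion at least $N_*^{-2}$ of the periods and gives a set $Q$ for which the $b_q$ do not overlap. It satisfies $\log|Q|\sim\log n/(2k+1)$. By (3.3),
$$v:=\max_{q\in Q}\frac1{\sigma^2}\sum_ib_q(i/n)^2\le(1+o(1))\frac{N_*nh^{2k+1}\kappa^2}{4\sigma^2}=(2+o(1))\frac{N_*}Nx^{2k+1}\log|Q| .$$

Let $\Lambda_q$ be the likelihood ratio of the regression function $f+b_q$ against $f$. Under $f$ these variables are independent with mean one, and $E\Lambda_q^{1+s}\le e^{s(1+s)v/2}$. For independent centered $W_j$ and $0<s\le1$, the inequality of von Bahr and Esseen (1965) states that $E|\sum W_j|^{1+s}\le2\sum E|W_j|^{1+s}$. Hence
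$$E\Big|\frac1{|Q|}\sum_{q\in Q}\Lambda_q-1\Big|^{1+s}\le4|Q|^{-s}e^{s(1+s)v/2}.$$
This tends to zero for some $s>0$ provided that
$$\limsup_n x^{2k+1}N_*/N<1. \tag{A.1}$$

The same calculation applies to $f-b_q$. Under (A.1), both uniform mixtures over $Q$ thus approach the law under $f$ in total variation. Their thresholds differ by $2x\rho_n$, so $\liminf\mathcal R_n(x\rho_n)\ge1/2$.

For Theorem 3, choose $\vartheta$ with $\eta/(\vartheta P)<N+1$. Then $N_*\le N$ eventually, and (A.1) holds for every $x<1$.

For Theorem 2(a) with $N\le\log n$, choose $\vartheta=1/2$. Then $N_*\le4N$ eventually, so $x^{2k+1}=1/5$ satisfies (A.1), and $\rho_n$ has the order of $\delta_n$.

When $N>\log n$, $\delta_n$ has order $n^{-1/(2k+1)}$ and the usual two-point bound suffices. Take $g=0$ and compare $\mu_0$ with $\mu_1$ for $h=cn^{-1/(2k+1)}$. The total variation distance is at most $c^{k+1/2}\kappa/(2\sigma)+o(1)$, which is below $1/2$ for small $c$. A general sequence $P_n$ is handled by splitting it into these two cases. □

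### A.2. Proof of Theorem 2(b)

Write $Z=\Gamma+U+\xi$ for the contributions of $g$, $\mu$ and the errors. Recall that $N\le\log n$, so $m\log^2n=o(\bar p)$.

The operator $1-D_{\mathbf q,\mathbf q'}$ is a signed sum of fewer than $4^r$ nonempty products of the $B_q$. The coefficient vector of $B_q\xi(i)$ in the errors has norm $N'^{-1/2}$, because the windows involved are disjoint. Further averaging cannot increase this norm. By (3.1) and a union bound over at most $n^{2r+1}$ choices, there is $C_0=C_0(r,\sigma)$ such that, with probability tending to one,
$$\max_{j,\mathbf q,\mathbf q'}|(1-D_{\mathbf q,\mathbf q'})\xi(i_j)|\le C_0\lambda_n,\qquad\max_j|\xi(i_j)|\le3\sigma\sqrt{\log n}.$$
We work on this event.

Let $\mathbf p\in\mathcal P^r$ list the true periods. Then
$$\min_{\mathbf q}D_{\mathbf q,\mathbf p}Z(i)\le R(i)\le\max_{\mathbf q'}D_{\mathbf p,\mathbf q'}Z(i),$$
and every operator appearing here annihilates $\Gamma$. If $i_j\le nd_0+\bar p/2-m$, all lagged values of $U$ vanish as well. For such $j$,
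$$|R(i_j)-U(i_j)-\xi(i_j)|\le C_0\lambda_n. \tag{A.2}$$

Let $j_0$ be the first index with $i_{j_0}\ge nd_0$. Then $U(i_j)=0$ for $j\le j_0-2$, whereas for $s\ge0$,
$$U(i_{j_0+s})\ge c_1\sqrt m\,(sm/n)^k\ge c_1\lambda_ns^k .$$
It follows that $j_0-1\le\hat\jmath\le j_0+\lceil\log^2n\rceil$ for large $n$. In particular, (A.2) holds for all $j\le\hat\jmath$.

If $\tilde\jmath\le j_0-s-2$, then $\xi(i_j)>\sigma$ for the $s$ indices $j=j_0-s-1,\dots,j_0-2$. Applying (3.1) to their sum bounds the probability of this by $e^{-s/2}$.

If $\tilde\jmath=j_0+t$ with $t\ge s$, then $\xi(i_{j_0+t})\le-\lambda_n(c_1t^k-2C_0-\sigma)$. For large $s$, the union of these events has probability at most
$$\sum_{t\ge s}\exp\{-(c_1t^k-2C_0-\sigma)^2/(2\sigma^2)\}.$$

Both bounds are free of $n$, $g$ and $\mu$, and tend to zero as $s\to\infty$. Since $|\tilde d_n-d_0|\le(|\tilde\jmath-j_0|+1)m/n$, the result follows. □

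### A.3. Proof of Proposition 1

In this section, "with high probability" means with probability at least $1-n^{-c}$ for large $n$, uniformly in $G$, for some $c>0$. Constants may depend on all fixed quantities, including $N$. Note that $\ell^2$ has order $\log n$. A *cell* is a set of integers of the form $(jm,(j+1)m]$, and $p\in\mathcal P$ denotes a true period.

**Lemma 2.** *Let $V(q)=\sum_j\alpha_j\xi(s_j+b_jq)$, with integers $s_j$ and $|b_j|\le N$, and with $\sum|\alpha_j|\le2$. Let $S\subset\mathcal P$, and fix $\varepsilon,v>0$.*

*(i) If $\operatorname{Var}V(q)\le v$ on $S$, then $\max_S|V|\le(1+\varepsilon)\sqrt v\,\ell$ with high probability.*

*(ii) If $S$ meets at most $\log^6n$ cells, then $\max_S|V|\le\varepsilon\theta$ with high probability.*

*Proof.* The standard deviation of $V(q)-V(q')$ is $O(|q-q'|/m)$. The Sudakov–Fernique inequality, with a linear process as comparison, bounds the expected maximum of $V$ over any subset of a cell by a constant $C'$. If $S$ meets $M$ cells, Borell's inequality gives
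$$\Pr\big(\max_S|V|>u+C'\big)\le2Me^{-u^2/(2v)} .$$
Both inequalities are in Adler and Taylor (2007, Chapter 2). Use $M\le n/m+1$ for (i), and $M\le\log^6n$ with $v=4$ for (ii). □

**Step 1: Independent copies.** Let $\Sigma$ be the covariance matrix of $X$, and let $v_j>0$ satisfy $\sum_j1/v_j=1$. If $W_j\sim N(0,v_j\Sigma)$ are generated independently, the vectors $X+W_j-\sum_lW_l/v_l$ are independent with laws $N(G,v_j\Sigma)$.

Put $J=\lceil\log^2n\rceil$ and $K=\lceil\log^4n\rceil$. We create one copy with a fixed variance factor close to $1$, two with bounded factors, and $J$ with factors $O(J)$. After rescaling, we may assume that we have independent copies
$$X,\quad X',\quad X'',\quad X_1,\dots,X_J,$$
that the noise $\xi$ in $X$ has unit variance, and that $|G(0)|\ge(1+5\varepsilon)\theta$ for a fixed $\varepsilon>0$. Lemma 2(ii) also applies to the noise $\xi''$ in $X''$.

**Step 2: Reduction to boxes.** For intervals $I_+,I_-\subset\mathcal P$, consider the hypotheses
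$$H_\pm:\quad G\text{ has a period }p\in I_\pm\ \text{ and }\ \pm G(0)\ge(1+5\varepsilon)\theta .$$
We assign a box $I_+\times I_-$ to each pair $(q,q')\in\mathcal P^2$ as follows. Let
$$\Delta=\min_{1\le a,b\le N}|aq-bq'| .$$
Let $t$ be the largest of $m,2m,4m,\dots$ that does not exceed $\min\{\Delta/(6N),\gamma n/N\}$, and put $t=m$ if there is none. The intervals $I_+\ni q$ and $I_-\ni q'$ are those of the form $(jt,(j+1)t]\cap\mathcal P$.

When one coordinate is held fixed, only $O(\log n)$ boxes arise. Indeed, if $t\le\gamma n/(2N)$ then $\Delta<12Nt$, so the other coordinate lies within $12Nt$ of one of $N^2$ points. This allows $O(1)$ intervals of length $t$. Larger values of $t$ allow $O(1)$ intervals in total.

It suffices to construct, for each box, a test between $H_+$ and $H_-$ that is correct with high probability, uniformly over boxes. We then declare $G(0)$ positive if there is a $q$ such that, for every $q'$, the test for the box of $(q,q')$ chooses $H_+$. If $G(0)>0$, the choice $q=p$ qualifies. If $G(0)<0$, every $q$ fails at $q'=p$. Each statement involves only $O(\log n)$ tests.

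For a box with $t=m$, use the sign of
$$\max_{q\in I_+}\min_{q'\in I_-}\{X(q)+X(q')-X(q+q')\}.$$
The expression in braces has mean $G(0)$ when $q=p$ or $q'=p$. By Lemma 2(ii), its noise over those pairs is at most $3\varepsilon\theta$ with high probability, so this test is correct.

Now let $t>m$, and let $(q,q')$ be a pair that generates the box. Since $\Delta<\bar p/2$, we have $|aq+bq'|\ge\Delta\ge6Nt$ for all integer pairs $(a,b)\ne(0,0)$ with $|a|,|b|\le N$. Moving any period within its interval changes each of its first $N$ multiples by at most $Nt$. This gives two separation properties.

- **(P1)** For each $(q,q')\in I_+\times I_-$, the points $aq+bq'$ with $0\le a,b\le N$ are at least $m$ apart.
- **(P2)** The set $\{aq+bq':q\in I_+,\,q'\in I_-,\,1\le a,b\le N\}$ is at distance at least $m$ from the set $\{aq:q\in I_+\cup I_-,\,1\le a\le N\}$.

For the rest of the proof we fix such a box and assume that $H_+$ or $H_-$ holds.

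**Step 3: Two groups of candidates.** For a sequence $F$, write $A_qF=N^{-1}\sum_{a=1}^NF(aq)$. Let $\mathcal S$ consist of the first $\bar p$ integers that are at least $\gamma n$. Choose $C_1$ so that $\max|X'-G|\le C_1\ell$ with high probability. Define
$$S_\pm=\Big\{q\in I_\pm:\ \pm A_qX>(1+2\varepsilon)\theta,\ \ \max_{s\in\mathcal S}|X'(s+q)-X'(s)|\le2C_1\ell\Big\}.$$

By Lemma 2, with high probability $\max_q|A_q\xi|\le(1+\varepsilon)\theta$ and $|A_p\xi|\le\varepsilon\theta$. Then $p\in S_\pm$ under $H_\pm$, and every $q\in S_\pm$ satisfies
$$\pm A_qG\ge\varepsilon\theta,\qquad\sup_{s\in\mathbb Z}|G(s+q)-G(s)|\le4C_1\ell. \tag{A.3}$$
The second bound extends from $\mathcal S$ to $\mathbb Z$ because $G(\cdot+q)-G$ has period $p\le\bar p$.

**Step 4: Elimination.** Start with empty shortlists $E_+$ and $E_-$. Repeat the following moves while both $S_+$ and $S_-$ are nonempty.

(a) If some cell contains a proportion at least $1/K$ of one of the sets $S_\pm$, transfer the members of that set in the first such cell to the corresponding shortlist $E_\pm$.

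(b) Otherwise take an unused copy $X_j$, stopping if none is left. For each sign and each $1\le b\le N$, let $\nu_{\pm,b}$ be the law of $b(q-\min I_\pm)$ with $q$ uniform on $S_\pm$. For each of these $2N$ laws $\nu$, put
$$\hat F_\nu(s)=\sum_u\nu(u)X_j(s+u),\qquad F_\nu(s)=\sum_u\nu(u)G(s+u).$$
Delete from $S_+$ and $S_-$ every $q$ such that $|\hat F_\nu(s+q)-\hat F_\nu(s)|>2$ for some $\nu$ and some $s\in\mathcal S$.

All observations needed in (b) are available, since $\nu$ is supported on $[0,\gamma n]$ and $2\gamma+2P\le\eta$. Move (a) can occur at most $2(K\log n+1)$ times, so for large $n$ the shortlists meet at most $\log^6n$ cells.

In move (b), two independent draws from $\nu$ lie less than $m$ apart with probability at most $3/K$. Given the past, $\hat F_\nu(s)$ is therefore normal with mean $F_\nu(s)$ and variance $O(J/K)=O(\log^{-2}n)$. With high probability, $|\hat F_\nu-F_\nu|\le1$ at all points used in all rounds. On that event $p$ is never deleted. By periodicity, every $q$ retained in a round satisfies
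$$\sup_{s\in\mathbb Z}|F_\nu(s+q)-F_\nu(s)|\le4\quad\text{for each }\nu\text{ of that round}. \tag{A.4}$$

We claim that each move (b) deletes a proportion, bounded away from zero, of one of the two sets. Let $\pi_\pm$ be the proportions deleted. With the sets as they stand before the deletion, let $\Xi$ be the average of $G(aq+bq')$ over $q\in S_+$, $q'\in S_-$ and $1\le a,b\le N$.

For fixed $q$, $a$ and $b$, the average over $q'$ of $G(aq+bq')-G(bq')$ equals
$$F_{\nu_{-,b}}(b\min I_-+aq)-F_{\nu_{-,b}}(b\min I_-).$$
Its absolute value is at most $4N$ if $q$ is retained, by (A.4), and at most $4NC_1\ell$ in any case, by (A.3). The first bound in (A.3) now gives
$$\Xi\le-\varepsilon\theta+4N+4NC_1\ell\,\pi_+ .$$
Exchanging the roles of the two sets gives
$$\Xi\ge\varepsilon\theta-4N-4NC_1\ell\,\pi_- .$$
Hence $\pi_++\pi_-\ge(2\varepsilon\theta-8N)/(4NC_1\ell)$, which proves the claim.

It follows that move (b) occurs only $O(\log n)$ times, so the copies do not run out. With high probability, the procedure ends with one of $S_+,S_-$ empty and with $p\in S_\pm\cup E_\pm$ under $H_\pm$.

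**Step 5: The decision.** Suppose that $S_+$ is empty at the end. Otherwise use the same rule with the signs of the data reversed and the two intervals exchanged. Define
$$W(q,q')=\binom N2^{-1}\sum_{a,b\ge1,\ a+b\le N}\{X(aq+bq')-X(bq')\}.$$
Choose $H_+$ if some $q\in E_+$ satisfies
$$\min_{1\le a\le N}X''(aq)\ge(1+4\varepsilon)\theta\qquad\text{and}\qquad\max_{q'\in I_-}W(q,q')\le2(1+\varepsilon)\theta. \tag{A.5}$$
Otherwise choose $H_-$.

Under $H_+$, Step 4 gives $p\in E_+$ when $S_+$ is empty. The first inequality in (A.5) holds for $q=p$ with high probability. The variable $W(p,q')$ has mean zero and, by (P1), variance
$$\binom N2^{-2}\Big\{\binom N2+\sum_{b=1}^{N-1}(N-b)^2\Big\}=\frac{4(N+1)}{3N(N-1)}\le\frac4N ,$$
where the last step uses $N\ge2$. Lemma 2(i) gives the second inequality in (A.5), so $H_+$ is chosen.

Under $H_-$, we have $p\in I_-$. The shortlist $E_+$ is a function of $X'$, of $X_1,\dots,X_J$, and of the values $X(aq)$ with $q\in I_+\cup I_-$ and $1\le a\le N$. It is therefore independent of $X''$. By (P2), it is also independent of the family of variables $\xi(aq+bp)$ with $q\in I_+$, $a,b\ge1$ and $a+b\le N$.

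Apply Lemma 2(ii) conditionally on $E_+$. With high probability, $|\xi''(aq)|\le\varepsilon\theta$ and $|\xi(aq+bp)|\le\varepsilon\theta$ for all $q\in E_+$ and all the relevant $a,b$. With high probability we also have $|\xi(bp)|\le\varepsilon\theta$ for $1\le b\le N$.

On these events, any $q\in E_+$ that satisfies the first inequality in (A.5) has $G(aq)\ge(1+3\varepsilon)\theta$ for $1\le a\le N$. Since $G(aq+bp)=G(aq)$ and $G(bp)=G(0)$,
$$W(q,p)\ge(1+3\varepsilon)\theta+(1+5\varepsilon)\theta-2\varepsilon\theta>2(1+\varepsilon)\theta .$$
Thus no $q\in E_+$ satisfies (A.5), and $H_-$ is chosen. □
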